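# Exact Greedy $b$-Matching in Polylogarithmic Rounds with a Small Capacity Violation at Every Node

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The greedy $b$-matching is a standard way to assign content to users, but its natural MapReduce implementation may need a linear number of rounds. We show that a small violation of the capacities removes this obstacle. Given any $n$-node graph, any weights, any capacities $b$ and any $\epsilon\in(0,1]$, our algorithm chooses capacities with $b(v)\le b'(v)\le b(v)+\lceil\epsilon b(v)\rceil$ at **every** node and returns **exactly** the greedy $b'$-matching. It is deterministic and takes $O(\epsilon^{-6}\log^{16}n)$ rounds, with $O(\log n)$ bits per edge in each round. If the weights are replaced by arbitrary strict preference lists, it returns a stable $b'$-matching, also in non-bipartite graphs.

When messages between neighbors and local computation are unrestricted, we determine the trade-off up to polylogarithmic factors: $\epsilon^{-1}\operatorname{polylog}n$ rounds suffice, and $\Omega(1/\epsilon)$ rounds are necessary whenever $n\ge\epsilon^{-2}$.

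## 1. INTRODUCTION

A platform that distributes content must decide who sees what. Users have limited attention and items have limited exposure, so the task is a weighted $b$-matching problem. De Francisci Morales, Gionis and Sozio [1] gave two MapReduce algorithms for it. STACKMR runs in polylogarithmically many rounds, may exceed capacities by a factor $1+\epsilon$, and has approximation guarantee $\frac1{6+\epsilon}$. GREEDYMR computes the greedy $b$-matching. It has guarantee $\frac12$ and found the better solutions in their experiments, but a chain of cascading updates can make it run for linearly many rounds.

Only one of these two algorithms is allowed to violate capacities. We ask what happens when greedy is given the same allowance:

*If every capacity may grow by an $\epsilon$ fraction, rounded up, can we compute an exactly greedy solution in polylogarithmically many rounds?*

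A greedy solution offers more than a good total weight. It depends only on the order of the weights, and it is *stable*: whenever an item is withheld from a user, one of the two is full with matches that it ranks higher. An approximation ratio promises nothing of this kind to an individual node. Nor does a bound on the total number of unstable pairs, or on the total capacity violation, since the entire error may fall on a few nodes.

We answer the question affirmatively with an algorithm that we call CUTOFFMR. It first finds a solution whose total capacity error is small. It then repeatedly halves that error, each time spending a small part of every node's allowance, until the error is too small to matter at any node.

Our contributions are as follows.

- For every graph and all weights and capacities, CUTOFFMR finds capacities $b\le b'\le b+\lceil\epsilon b\rceil$ and the greedy $b'$-matching in $O(\epsilon^{-6}\log^{16}n)$ rounds. It is deterministic, and its total work is near-linear for fixed $\epsilon$ (Theorem 1).
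- The same bounds hold for stable $b'$-matchings under arbitrary strict preferences, in bipartite and non-bipartite graphs. For unit capacities, one optional extra seat per node is enough.
- In the LOCAL model, where messages and local computation are unrestricted, $\epsilon^{-1}\operatorname{polylog}n$ rounds suffice. For $n\ge\epsilon^{-2}$, $\Omega(1/\epsilon)$ rounds are necessary (Theorem 2).

The capacities $b'$ are chosen by the algorithm and cannot be prescribed. Our results are theoretical, and we have not optimized the exponents.

## 2. RELATED WORK

If only the total weight matters, $b$-matching is well understood. Koufogiannakis and Young [2] give a distributed $\frac12$-approximation. Ghaffari, Grunau and Mitrović [3] give a $(1-\epsilon)$-approximation in $O(\log\log n)$ massively parallel rounds, for fixed $\epsilon$ and near-linear memory per machine. We do not improve these ratios. The outputs of these algorithms need not be stable.

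With fixed capacities, greedy matching and stable marriage are complete for the class CC [4], which is conjectured not to be contained in NC [5]. Feder, Megiddo and Plotkin [6] solve stable marriage in sublinear, but polynomial, parallel time. For unit capacities and a *random* edge order, greedy has polylogarithmic depth [7, 8]. Bakhshan et al. [9] point out the lack of such bounds in the presence of capacities.

The closest algorithmic work concerns almost stable matchings in bipartite graphs with unit capacities. Floréen et al. [10] stop the Gale–Shapley algorithm [11] after $O(\Delta^2/\epsilon)$ rounds, where $\Delta$ is the maximum degree, and obtain a matching $M$ with at most $\epsilon|M|$ blocking pairs. Ostrovsky and Rosenbaum [12] obtain $\epsilon|E|$ blocking pairs in polylogarithmically many rounds. Chang and Chatterjee [13] achieve this bound in expectation, using shared randomness, in a number of rounds independent of $n$. These guarantees are aggregate, whereas ours holds at every node and every edge.

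Changing capacities to obtain exact stability is the idea behind the near-feasible stable matchings of Nguyen and Vohra [14]; see Glitzner [15] for the non-bipartite case. There the purpose is to make a solution exist. Here it is to make the computation parallel.

We borrow several tools. Describing matchings by cutoffs is standard [16]. Lemma 1 is a quantitative form of the rural hospitals theorem [17]. Lemma 3 combines the fixed-point form of Gale–Shapley [18] with the counting argument of [10]. The doubling in Lemma 4 is a deterministic form of Clarkson's reweighting [19], which Assadi [20] applied to maximum matching.

## 3. PRELIMINARIES

### 3.1 The model

The input is a simple graph $G=(V,E)$ with $n\ge2$ nodes and $m$ edges. Nodes know $n$ and $\epsilon$. In one *round*, each node sends $O(\log n)$ bits along each incident edge. This is the CONGEST model. A round corresponds to one MapReduce job in the node-based representation of [1, Section 5.3].

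In the LOCAL model, which we use only for Theorem 2, messages and local computation are unrestricted, and nodes have distinct $O(\log n)$-bit identifiers.

### 3.2 Problem definition

Each node $v$ has a capacity $b(v)\in\mathbb N$ and a *list*, which orders its incident edges strictly from best to worst. A $b$-matching $M$ is *stable* if every edge $e\notin M$ has an endpoint $v$ with $b(v)$ edges of $M$ that it prefers to $e$.

Suppose that the lists come from edge weights, with ties broken by a fixed order on $E$. Induction on the edges from heaviest to lightest shows that the greedy $b$-matching is then the only stable one. It therefore suffices to solve the following problem.

**Problem 1** *Given $G$, the lists, $b$ and $\epsilon\in(0,1]$, find integer capacities $b'$ with $b(v)\le b'(v)\le b(v)+\lceil\epsilon b(v)\rceil$ for all $v$, together with a stable $b'$-matching.*

We delete nodes of capacity zero, and then isolated nodes. We may assume $b(v)\le\deg(v)$, because a node whose capacity is at least its degree can never justify omitting an edge. We may then assume $\epsilon\ge1/n$, since smaller values do not change $\lceil\epsilon b(v)\rceil$.

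Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $x_+=\max\{x,0\}$, and constants hidden in $O(\cdot)$ are absolute.

## 4. CUTOFFS AND QUOTAS

**Units.** At the end of the list of each node $v$ we append $2b(v)$ *stubs*, which are dummy edges whose only endpoint is $v$. Let $Q=n^{c_0}$ for a sufficiently large integer constant $c_0$. We replace each edge and each stub by a *bundle* of $Q$ parallel *units*. The units of a bundle are consecutive in the lists and have the same order at both endpoints.

Let $\mathcal E$ be the set of all units, and let $L=\lceil\log_2(5n^2Q)\rceil=O(\log n)$. For $S\subseteq\mathcal E$, the vector $\deg_S$ counts the units of $S$ at each node. The list of $v$ now has positions $1,\dots,\ell_v$. Positions always refer to this full list.

**Cutoffs.** A node with *cutoff* $\theta_v\in\{0,\dots,\ell_v\}$ accepts its first $\theta_v$ units and refuses the rest. Let $A(\theta)$ be the set of units accepted by all their endpoints. Our goal is to find cutoffs with

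$$Qb(v)\le\deg_{A(\theta)}(v)<(1+\epsilon)Qb(v)\qquad\text{for all }v.\tag{1}$$

Section 5.4 turns such cutoffs into a solution of Problem 1. To find them, we let the capacity of a node depend on its cutoff.

**Definition 1 (Quotas and states)** *A quota for $v$ is a nonincreasing function $q_v:\{1,\dots,\ell_v\}\to\mathbb Z$, extended by $q_v(0)=+\infty$ and $q_v(\ell_v+1)=-\infty$. A state for the quotas $q$ is a pair $(\theta,y)$ of cutoffs and real numbers with*
$$q_v(\theta_v+1)\le y_v\le q_v(\theta_v)\qquad\text{for all }v.$$
*Its error on a set $H$ of units is $\|\deg_{A(\theta)\cap H}-y\|$. It is exact on $H$ if its error is zero.*

For two states with the same quotas, $\theta_v>\theta'_v$ implies $y_v\le y'_v$. As a result, states of small error have nearly the same vector $y$, even if their cutoffs are far apart.

**Lemma 1** *Let $H\subseteq H'$. If $(\theta,y)$ has error $\alpha$ on $H$ and $(\theta',y')$ has error $\alpha'$ on $H'$, for the same quotas, then*
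$$\|y-y'\|\le\alpha+\alpha'+2\,|A(\theta)\cap A(\theta')\cap(H'\setminus H)|.$$

PROOF. Put $X=A(\theta)\cap H$ and $X'=A(\theta')\cap H'$. Let $\sigma_v=1$ if $\theta_v>\theta'_v$ and $\sigma_v=-1$ if $\theta_v<\theta'_v$. At the other nodes choose $\sigma_v=\pm1$ so that $\sigma_v(y'_v-y_v)\ge0$. Then
$$\|y-y'\|=\sum_v\sigma_v(y'_v-y_v)\le\alpha+\alpha'+\sum_v\sigma_v\bigl(\deg_{X'}(v)-\deg_X(v)\bigr).$$
A unit of $X\setminus X'$ has an endpoint with $\sigma_v=1$, so it contributes at most $0$ to the last sum. A unit of $X'\setminus A(\theta)$ has an endpoint with $\sigma_v=-1$, so it also contributes at most $0$. The remaining units of $X'\setminus X$ are those counted in the statement, and each contributes at most $2$. □

**Slopes.** Where a quota decreases steadily, $y_v$ reveals the cutoff. Let $S_v(i)$ be the number of units of $S$ in positions $\ge i$ of the list of $v$. We say that $q$ has *slope* $s\in(0,1]$ *along* $S$ if $q_v(i)-\lfloor sS_v(i)\rfloor$ is nonincreasing in $i$ for every $v$. Define
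$$\operatorname{dist}_S(\theta,\theta')=\sum_v|S_v(\theta_v+1)-S_v(\theta'_v+1)|.$$
This quantity bounds the number of units of $S$ on which $A(\theta)$ and $A(\theta')$ differ.

**Lemma 2** *If $q$ has slope $s$ along $S$, then any two states satisfy, at every node $v$,*
$$|S_v(\theta_v+1)-S_v(\theta'_v+1)|\le(|y_v-y'_v|+2)/s.$$

PROOF. Suppose $\theta_v<\theta'_v$. Then
$$y_v-y'_v\ge q_v(\theta_v+1)-q_v(\theta'_v)\ge s\bigl(S_v(\theta_v+1)-S_v(\theta'_v)\bigr)-1,$$
and $S_v(\theta'_v)\le S_v(\theta'_v+1)+1$. □

**The cover.** Exact states need not exist in a non-bipartite graph, so we also use its bipartite double cover. Each node $v$ has two copies $v^+$ and $v^-$, which inherit its list and its quota. A unit $uv$ lifts to $u^+v^-$ and $v^+u^-$. A unit of a stub lifts to one unit at each copy. A hat denotes the lift of a set or a vector.

The cover has at most $5n^2$ bundles, and Lemmas 1 and 2 apply to it. We call its states *cover states*.

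**Lemma 3** *For every set $H$ of units of the cover there is a cover state $(\theta^*,y^*)$ that is exact on $H$ and has the following property. For every integer $R\ge1$, in $O(R)$ rounds we can compute a cover state with error at most $|H\setminus A(\theta^*)|/R$ on $H$.*

PROOF. For a node $v$ of the cover, let $a_v(t)$ count the units of $H$ in its first $t$ positions that no other node currently refuses. The node *responds* by setting $\theta_v=\max\{t\le\ell_v:a_v(t)\le q_v(t)\}$ and $y_v=a_v(\theta_v)$. Quotas are integers and $a_v$ grows by at most one per position, so $q_v(\theta_v+1)\le y_v\le q_v(\theta_v)$.

Initially the $+$ side accepts nothing and the $-$ side accepts everything. The two sides respond alternately, starting with $+$. Larger cutoffs on one side give smaller responses on the other. By induction, the $+$ cutoffs never decrease and the $-$ cutoffs never increase. The process therefore reaches an exact cover state $(\theta^*,y^*)$. Units leave $A(\theta)\cap H$ only in steps of the $-$ side, and they never return. Hence at most $|H\setminus A(\theta^*)|$ units are ever removed.

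After a step, the side that responded has no error. The error of the other side is at most the number of units added or removed in that step. Conversely, raising a cutoff cannot increase $y_v$, and lowering it cannot decrease $y_v$. Thus the number of units that $v$ adds or removes is at most its error before the response.

It follows that, once both sides have responded, the error never increases. After the $R$-th step of the $-$ side, it is at most the number of removals in each of these $R$ steps. □

**Loads.** Let $S\subseteq\mathcal E$. By Lemma 1, all exact cover states on $\widehat S$ have the same vector $y$. Exchanging $+$ and $-$ preserves exactness, so $y=\widehat d$ for some nonnegative integer vector $d=d(S,q)$. We call $d$ the *load vector*. Lemma 1 gives

$$\|y-d\|\le\alpha\ \text{ for a state,}\qquad\|y-\widehat d\,\|\le\alpha\ \text{ for a cover state,}\tag{2}$$

where $\alpha$ is the error on $S$ or on $\widehat S$, respectively.

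## 5. ALGORITHMS

CUTOFFMR has three nested procedures. The first estimates a load vector. The second finds cutoffs whose error is small compared with the total load. The third halves an existing error, even one that is very small compared with the total load. All numerical parameters are fixed in advance and known to every node.

### 5.1 Estimating the loads

Lemma 3 is fast when few units are left unused. We therefore run it in a sequence of *trials* on small sets, and enlarge only the bundles that are in demand. We measure size relative to a set $O$ of *old* units, which may be empty.

**Lemma 4** *Let $O\subseteq S\subseteq\mathcal E$ and $10n^2\le\alpha\le\mu$. Suppose that, whenever $\widehat O\subseteq H\subseteq\widehat S$, every cover state with error at most $\alpha$ on $H$ satisfies*
$$|(A(\theta)\cap H)\,\triangle\,\widehat O|\le\mu.\tag{3}$$
*Then in $O(L^2(\mu/\alpha)^3)$ rounds we can compute $K=\lceil6L\mu/\alpha\rceil$ cover states $(\theta^i,y^i)$ such that*

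*(a) $\frac1K\sum_i\|y^i-\widehat d\,\|\le2\alpha$, where $d=d(S,q)$;*

*(b) at most $6\mu$ units of $\widehat S\setminus\widehat O$ belong to $A(\theta^i)$ for $K/3$ or more indices $i$.*

PROOF. Each bundle of the cover has a counter $u$, initially $1$. In trial $i$, the set $H_i$ consists of $\widehat O$ and the first $u$ units of $\widehat S\setminus\widehat O$ in each bundle, or all of them if there are fewer. We apply Lemma 3 to $H_i$ with $R=\lceil(K+1)\mu/\alpha\rceil$. If a bundle contributed $u$ such units and all of them lie in $A(\theta^i)$, we double its counter.

We claim that every trial has error at most $\alpha$. If this holds before trial $i$, then by (3) each earlier trial increased the sum of the counters by at most $\mu$. Thus $|H_i\setminus\widehat O|\le i\mu$. Again by (3), an exact cover state on $H_i$ omits at most $\mu$ old units. It therefore omits at most $(K+1)\mu$ units of $H_i$, and Lemma 3 proves the claim. The number of rounds is $O(KR)$.

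Call a unit of $\widehat S$ *missed* in trial $i$ if it lies in $A(\theta^i)\setminus H_i$. All earlier units of its bundle then lie in $A(\theta^i)$, so its counter doubles from a value below $Q$. Hence a unit is missed at most $L$ times. Old units are never missed.

An exact cover state on $\widehat S$ uses at most $\mu$ units that are not old. Comparing it with each trial by Lemma 1 bounds the average in (a) by $\alpha+2L\mu/K\le2\alpha$.

A unit counted in (b) lies in $(A(\theta^i)\cap H_i)\setminus\widehat O$ for at least $K/3-L\ge K/6$ indices. Each of these $K$ sets has size at most $\mu$, which gives (b). □

When $O=\emptyset$, condition (3) holds as soon as

$$\mu\ge4\|d(S,q)\|+\alpha.\tag{4}$$

To see this, let $(\theta^*,\widehat d\,)$ be exact on $\widehat S$. It uses at most $2\|d\|$ units. Every other unit of $A(\theta)\cap H$ has an endpoint with $\theta_v>\theta^*_v$, and hence with $y_v\le\widehat d_v$. The degrees of these endpoints in $A(\theta)\cap H$ sum to at most $2\|d\|+\alpha$.

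### 5.2 From loads to cutoffs

The trials agree on the loads, but they may disagree on the cutoffs. We force approximate agreement by tilting the quotas slightly, which lets every node discard the tail of its list. When few units remain, another tilt makes the two sides of the cover agree, and this gives a state of the original graph.

**Lemma 5** *There is a constant $c_1>0$ with the following property. If $\|d(S,q)\|\le\mu$, $0<\tau\le c_1/L$ and $\tau^2\mu\ge10n^2$, then in $O(L^3/\tau^6)$ rounds we can compute a state with error $O(L\tau\mu)$ on $S$.*

PROOF. Put $\alpha=\tau^2\mu$. We construct sets $S=S^0\supseteq S^1\supseteq\dots\supseteq S^L$ and write $d^j=d(S^j,q)$. Assume inductively that $\|d^j\|\le2\mu$.

*Tilting.* Each node $v$ splits its list into four consecutive blocks, each with at most $\deg_{S^j}(v)/4+1$ units of $S^j$. In these blocks it multiplies the positive values of its quota by $1+3\tau$, $1+2\tau$, $1+\tau$ and $1$, respectively, and rounds down. Call the resulting quotas $q'$. If positions $i<i'$ lie in different blocks and $q'_v(i')\ge1$, then

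$$q'_v(i)\ge q'_v(i')+\tau q_v(i')-1\ge(1+\tau/2)\,q'_v(i')-1.\tag{5}$$

Moreover, for every $S'\subseteq\mathcal E$,

$$\|d(S',q')-d(S',q)\|\le6\tau\|d(S',q)\|.\tag{6}$$

Indeed, take an exact cover state for $q$ and replace $y_v$ by $\max\{y_v,q'_v(\theta_v+1)\}$. This raises $y_v$ by at most $3\tau y_v$ and gives a cover state for $q'$. Now (6) follows from (2) and the triangle inequality.

Let $d'=d(S^j,q')$. By (6), $\|d'\|\le3\mu$. By (4), we may apply Lemma 4 to $S^j$ and $q'$ with $O=\emptyset$ and with $13\mu$ in place of $\mu$. This takes $O(L^2/\tau^6)$ rounds.

*Pruning.* Let $t_v$ be the least $t$ such that some copy of $v$ has cutoff at most $t$ in at least $K/3$ trials. Let $p_v$ be the last position of the block containing position $t_v+1$, or $p_v=\ell_v$ if $t_v=\ell_v$. Set $S^{j+1}=S^j\cap A(p)$.

A unit of $S^{j+1}\setminus A(t)$ lies, at one of its endpoints $v$, in the block of position $t_v+1$. There are at most $|S^j|/2+n$ such units. A lift of a unit in $A(t)$ is refused by each of its endpoints in fewer than $K/3$ trials, so Lemma 4(b) bounds the number of these units by $78\mu$. Thus $|S^{j+1}|\le|S^j|/2+O(\mu)$, and $|S^L|=O(\mu)$.

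*The effect on the loads.* Let
$$\delta_v=\frac1K\sum_i\bigl(|y^i_{v^+}-d'_v|+|y^i_{v^-}-d'_v|\bigr),$$
so that $\sum_v\delta_v\le2\alpha$. In at least $K/3$ trials, a copy of $v$ has $y$-value at least $q'_v(t_v+1)$. Therefore

$$q'_v(t_v+1)\le d'_v+3\delta_v.\tag{7}$$

Fix an exact cover state for $q'$ on $\widehat{S^j}$. Suppose that it uses a unit at a position $i'>p_v$ of a copy of $v$. Then $1\le d'_v\le q'_v(i')$, and (5) and (7) give $d'_v\le(6\delta_v+2)/\tau$. Pruning thus removes at most
$$2\sum_v(6\delta_v+2)/\tau=O(\tau\mu)$$
of the units used by this state. By (2), $\|d(S^{j+1},q')-d'\|=O(\tau\mu)$. We apply (6) to $S^j$ and $S^{j+1}$, and combine (7) with $q_v(p_v+1)\le q'_v(t_v+1)$, to obtain

$$\|d^{j+1}-d^j\|=O(\tau\mu),\qquad\sum_v\bigl(q_v(p_v+1)-d^j_v\bigr)_+=O(\tau\mu).$$

For small $c_1$, the first bound maintains $\|d^j\|\le2\mu$ through all $L$ steps. Let $P_v$ be the minimum of $p_v$ over the steps, so that $S^L=S\cap A(P)$. Summing both bounds over the steps gives

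$$\sum_v\bigl(q_v(P_v+1)-d^L_v\bigr)_+=O(L\tau\mu).\tag{8}$$

*Leaving the cover.* Define $q''_v(i)=q_v(i)+\lfloor\tau S^L_v(i)\rfloor$. Since $|S^L|=O(\mu)$, Lemma 3 gives in $O(\tau^{-2})$ rounds a cover state for $q''$ with error at most $\alpha$ on $\widehat{S^L}$. View its two sides as states $(\theta^+,y^+)$ and $(\theta^-,y^-)$ of the original graph. By (2), $\|y^+-y^-\|\le\alpha$. Lemma 2 then yields
$$\operatorname{dist}_{S^L}(\theta^+,\theta^-)\le(\alpha+2n)/\tau=O(\tau\mu).$$
Replacing $\theta^-$ by $\theta^+$ changes the degrees on the $+$ side by at most this amount in total. Hence $(\theta^+,y^+)$ has error $O(\tau\mu)$ on $S^L$.

Moving each $y^+_v$ by at most $\tau\deg_{S^L}(v)$ gives a state $(\theta,y)$ for $q$, with $\theta=\theta^+$. Its error on $S^L$ is still $O(\tau\mu)$, so $\|y-d^L\|=O(\tau\mu)$.

Finally, every node with $\theta_v>P_v$ lowers its cutoff to $P_v$ and raises $y_v$ to $q_v(P_v+1)$. The units of $S$ accepted by the new state are exactly the units of $S^L$ accepted by the previous one. By (8), the new state has error $O(L\tau\mu)$ on $S$. □

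### 5.3 Halving the error

The cost of Lemma 5 is polynomial in the ratio of the total load to the desired error. To reach an error below one edge, we must apply it only to the part of the solution that needs to change. The capacity violation is what keeps that part small.

Let $O=A(\theta^\circ)$ be the current solution, and let $\beta$ be an integer vector of *targets* with $\deg_O\le\beta\le2Qb$. For $\eta\in(0,1]$ define

$$q_v(i)=\beta_v+\lfloor\eta\,O_v(i)\rfloor.\tag{9}$$

In words, a node earns $\eta$ extra capacity for each old unit that it refuses. Informally, a cascade of replacements then loses an $\eta$ fraction of its size at every step.

These quotas have slope $\eta$ along $O$, and $(\theta^\circ,\beta)$ is a state for them. Their load vector $d=d(\mathcal E,q)$ satisfies

$$\beta\le d\le(1+\eta)\beta.\tag{10}$$

For the upper bound, a positive load is at most $q_v(1)$. For the lower bound, a node either refuses some unit, in which case $d_v\ge q_v(\ell_v)\ge\beta_v$, or accepts all $2Qb(v)$ units of its stubs.

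**Lemma 6** *There is a constant $c_2$ with the following property. Let $0\le\beta\le2Qb$ be an integer vector, let $\|\deg_{A(\theta^\circ)}-\beta\|\le k$, and let $\eta\in(0,1]$ satisfy $\eta k\ge c_2n^2L^2$. In $O(L^9/\eta^6)$ rounds we can compute cutoffs $\theta$ and an integer vector $\beta'$ with*
$$\beta\le\beta'\le(1+\eta)\beta,\qquad\|\deg_{A(\theta)}-\beta'\|\le k/2.$$

PROOF. First, each node above its target lowers its cutoff so as to accept only its best $\beta_v$ current units. This removes at most $k$ units. Reusing the name $\theta^\circ$, the set $O=A(\theta^\circ)$ now satisfies $\deg_O\le\beta$ and $\|\beta-\deg_O\|\le3k$.

Use the quotas (9). Put $\mu=40k/\eta$ and $\alpha=c\eta k$, where $c\le\min\{1,c_1\}$ is a small constant fixed below. The constant $c_2$ is chosen after $c$, so that the size requirements of Lemmas 4 and 5 hold.

*The change is small.* Let $H\supseteq\widehat O$. Let $(\theta,y)$ be a cover state with error at most $\alpha\le k$ on $H$, and put $X=A(\theta)\cap H$. The lift of $(\theta^\circ,\beta)$ has error at most $6k$ on $H$. By Lemma 1, $\|y-\widehat\beta\|\le7k$, and so $\|\deg_X-\deg_{\widehat O}\|\le14k$. By Lemma 2,
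$$|\widehat O\setminus X|\le(7k+4n)/\eta\le8k/\eta.$$
Counting degrees gives $|X\setminus\widehat O|\le14k+2|\widehat O\setminus X|$. Thus (3) holds with $S=\mathcal E$.

*Finding the old units that stay.* Apply Lemma 4, and let $z_v$ be the average of the values $y^i_{v^+}$, rounded down. Then $\|z-d\|\le3\alpha$. Each node chooses a cutoff $\phi_v$ such that $(\phi,z)$ is a state. Put
$$F=O\cap A(\phi),\qquad g=z-\deg_F.$$
The vector $g$ estimates how many new units each node needs. To make this precise, let $(\theta^*,\widehat d\,)$ be exact on $\widehat{\mathcal E}$ and let $N=A(\theta^*)$. Lemma 2 gives the first of the following bounds, and the second follows from it:

$$\operatorname{dist}_{\widehat O}(\theta^*,\widehat\phi)=O(\alpha/\eta)=O(ck),\qquad\|\deg_{N\setminus\widehat O}-\widehat g\|=O(ck).\tag{11}$$

*Finding the new units.* Define the quotas
$$r_v(i)=g_v+O_v(i)-O_v(\phi_v+1).$$
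They have slope $1$ along $O$. Any cutoffs $t$ form a state for $r$ together with the values $g_v+O_v(t_v+1)-O_v(\phi_v+1)$. In particular, $(\phi,g)$ is a state for $r$.

Apply this observation in the cover with $t=\theta^*$. By (11), we obtain a cover state for $r$ whose vector $y$ is within $O(ck)$ of $\widehat g$ and whose error on $\widehat{\mathcal E}\setminus\widehat O$ is $O(ck)$. By (2),
$$\|d(\mathcal E\setminus O,r)-g\|=O(ck).$$
Since $|N\setminus\widehat O|\le\mu$, (11) also gives $\|g\|\le\mu+O(ck)$. Hence $\|d(\mathcal E\setminus O,r)\|\le2\mu$ for small $c$.

Now apply Lemma 5 to $\mathcal E\setminus O$ and $r$, with load bound $2\mu$ and $\tau=c\eta/L$. It returns a state $(\theta,y)$ with error $O(ck)$ on $\mathcal E\setminus O$. Hence $\|y-g\|=O(ck)$, and Lemma 2 gives $\operatorname{dist}_O(\theta,\phi)=O(ck)$. Consequently
$$\|\deg_{A(\theta)\setminus O}-g\|=O(ck),\qquad\|\deg_{A(\theta)\cap O}-\deg_F\|=O(ck).$$

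Since $g+\deg_F=z$, it follows that $\|\deg_{A(\theta)}-d\|=O(ck)$. The hidden constants in these error bounds do not depend on $c$, so we can fix $c$ to make this at most $k/2$. Let $\beta'_v$ be the integer in $[\beta_v,(1+\eta)\beta_v]$ closest to $\deg_{A(\theta)}(v)$. By (10), it is at least as close as $d_v$.

The two calls take $O(L^2/\eta^6)$ and $O(L^9/\eta^6)$ rounds. □

CUTOFFMR applies Lemma 6 in $J=\lceil\log_2(8n^3)\rceil$ phases, with $\eta=\epsilon/(10J)$. It starts from
$$\theta=0,\qquad\beta_v=\lceil(1+\epsilon/4)Qb(v)\rceil,\qquad k=2Qn^2,$$
and halves $k$ after each phase. Every phase starts with $k\ge Q/(4n)$, so $\eta k\ge c_2n^2L^2$ when $c_0$ is large enough.

Since $(1+\eta)^J\le1+\epsilon/8$, every target stays between $(1+\epsilon/4)Qb(v)$ and $(1+\epsilon/2)Qb(v)$. At the end the total error is at most $Q/(4n)\le\epsilon Q/4$, and hence so is the error at each node. This proves (1). The number of rounds is $O(JL^9/\eta^6)=O(\epsilon^{-6}\log^{16}n)$.

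### 5.4 Rounding

**Lemma 7** *Given cutoffs satisfying (1), Problem 1 can be solved in $O(1)$ rounds.*

PROOF. For an edge or stub $e$, let $x_e$ be the fraction of its units that lie in $A(\theta)$. Say that $v$ *owns* $e$ if $v$ accepts some but not all units of $e$. A node owns at most one edge or stub, and every $e$ with $0<x_e<1$ has an owner.

Let $s_v$ be the sum of $x_e$ over the edges and stubs at $v$ that $v$ does not own. By (1),
$$b(v)-1<s_v<b(v)+\lceil\epsilon b(v)\rceil.$$
So there is an integer $h_v\in\{\lfloor s_v\rfloor,\lceil s_v\rceil\}$ with $b(v)\le h_v\le b(v)+\lceil\epsilon b(v)\rceil-1$.

Select every $e$ with $x_e=1$. Each node $v$ then selects some of the fractional edges at $v$ that it does not own, bringing its count to $h_v$. Such an edge is owned by its other endpoint, so no two nodes decide on the same edge. Counting the edge that it may own, $v$ ends with $h_v$ or $h_v+1$ selected edges and stubs.

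Let $M$ be the set of selected edges, without the stubs, and put $b'(v)=\max\{b(v),\deg_M(v)\}$. These capacities are in the required range.

If $e\notin M$, then $x_e<1$, so some endpoint $v$ refuses the last unit of $e$. Everything after $e$ in the list of $v$, including its stubs, has value zero and is not selected. Thus $\deg_M(v)\ge h_v\ge b(v)$. So $v$ has $b'(v)$ edges in $M$, and it prefers all of them to $e$. □

### 5.5 Adaptation in MapReduce

The units are never stored individually. Every set of units maintained by the algorithm meets each bundle in an interval, and both endpoints store the two ends of that interval. To announce a cutoff, a node tells each neighbor how many units of their common bundle it accepts. This takes $O(\log n)$ bits. Each node simulates its two copies in the cover.

The quotas are evaluated from prefix sums along the list, and a response in Lemma 3 is a binary search. Apart from this, a node only averages and sorts the results of its $K$ trials. All these operations take near-linear work and polylogarithmic parallel time. The schedule depends only on $n$ and $\epsilon$, so no global coordination is needed.

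Together with Lemmas 6 and 7, this gives our main result.

**Theorem 1** *For every simple graph, all strict preference lists, all capacities $b$ and every $\epsilon\in(0,1]$, CUTOFFMR deterministically computes capacities $b\le b'\le b+\lceil\epsilon b\rceil$ and a stable $b'$-matching $M$ in $O(\epsilon^{-6}\log^{16}n)$ rounds. On a PRAM it takes $\operatorname{poly}(\log n,1/\epsilon)$ time and $(n+m)\operatorname{poly}(\log n,1/\epsilon)$ work. If the lists come from edge weights with a fixed tie-breaking order, then $M$ is the greedy $b'$-matching.*

For positive weights, greedy is a $\frac12$-approximation [1, Theorem 2]. Thus $M$ has at least half the weight of an optimal $b'$-matching, and hence of an optimal $b$-matching.

If capacities must not be exceeded, we can run the algorithm on $b-\lceil\epsilon b\rceil$. This gives $b-\lceil\epsilon b\rceil\le b'\le b$.

## 6. ROUNDS VERSUS VIOLATION

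In the LOCAL model, the number of rounds is inversely proportional to the violation, up to polylogarithmic factors. The lower bound is a thickened version of the path examples in [1, 10].

**Theorem 2** *In the LOCAL model, Problem 1 can be solved deterministically in $\epsilon^{-1}\operatorname{polylog}n$ rounds. For $n\ge\epsilon^{-2}$, every LOCAL algorithm that solves it with probability at least $2/3$ needs $\Omega(1/\epsilon)$ rounds. The lower bound holds even for bipartite graphs with equal capacities and lists that come from weights.*

PROOF. The upper bound is proved in Appendix A. For the lower bound we may assume that $\epsilon$ is small. Put $B=\lfloor1/\epsilon\rfloor$ and $\ell=\lfloor B/4\rfloor$. Take layers $V_0,\dots,V_\ell$ of $B$ nodes each, join consecutive layers completely, and pad with isolated nodes. Edges between earlier layers are heavier. All capacities equal $B$, so each may grow by one.

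Let $m_i$ count the edges of a solution between $V_{i-1}$ and $V_i$, with $m_0=0$. Consider $v\in V_i$ with $i<\ell$. If an edge from $v$ to $V_{i+1}$ is omitted, its other endpoint has fewer than $B$ better edges, so $v$ must be full. If none is omitted, $v$ has at least $B$ edges anyway. Hence
$$B^2\le m_i+m_{i+1}\le B^2+B\qquad(0\le i<\ell).$$

Now form a second instance by deleting the edges between $V_0$ and $V_1$. There $m_1=0$, and the same inequalities hold for $i\ge1$. In one of the two instances $m_\ell$ is therefore within $\ell B\le B^2/4$ of $0$, and in the other it is within $B^2/4$ of $B^2$. With fewer than $\ell-1$ rounds, the joint output of the nodes in $V_\ell$ has the same distribution in both instances. It cannot be correct with probability $2/3$ in both. □

## 7. CONCLUSIONS

A capacity violation of $\lceil\epsilon b(v)\rceil$ per node makes the exact greedy $b$-matching, and more generally a stable $b$-matching, computable in $\operatorname{poly}(\log n,1/\epsilon)$ rounds on every graph. Two questions remain. We do not know whether $\epsilon^{-1}\operatorname{polylog}n$ rounds can be achieved with short messages. We also do not know whether an algorithm as simple as GREEDYMR can give the guarantee of Theorem 1.

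# APPENDIX

## A. ANALYSIS OF THE LOCAL ALGORITHM

We use the following theorem of Rozhoň and Ghaffari [21]. In $\operatorname{polylog}n$ deterministic LOCAL rounds, the nodes of any $n$-node graph can be colored with $\chi=O(\log n)$ colors so that every connected component of a color class has diameter $O(\log n)$. We call these components *clusters*.

Put $\eta=\epsilon/(12\chi)$. We first show that the quotas (9) confine a repair to a small neighborhood.

**Lemma 8** *There is an integer $\rho=O(L/\eta)$ with the following property. Let $O=A(\theta^\circ)$, and let $\beta$ be an integer vector with $\deg_O\le\beta\le2Qb$ that equals $\deg_O$ outside a set $Z\subseteq V$. Then there are cutoffs $\theta'$, equal to $\theta^\circ$ at all nodes at distance more than $\rho+1$ from $Z$, such that*
$$\beta_v-\eta Q\le\deg_{A(\theta')}(v)\le(1+\eta)\beta_v+\eta Q\qquad\text{for all }v.$$

PROOF. Use the quotas (9), and let $d$ be their load vector. Lemma 5, with $S=\mathcal E$, $\mu=4Qn^2$ and $\tau=2/\sqrt Q$, shows that there is a state $(\theta,y)$ with error at most $\zeta=O(Ln^2\sqrt Q)$. We need only its existence, and we may take $\zeta\ge n$. Put $X=A(\theta)$.

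Let $U_t$ be the set of nodes at distance at least $t$ from $Z$. Let $W_t$ count the units of $X\triangle O$ with all endpoints in $U_t$. For $t\ge1$, at most $D_t=W_{t-1}-W_t$ units of $X\triangle O$ join $U_t$ to its complement.

The state $(\theta^\circ,\beta)$ has no error at the nodes of $U_t$. Restricting the sum in the proof of Lemma 1 to $U_t$ therefore gives
$$\sum_{v\in U_t}|y_v-\beta_v|\le\zeta+D_t.$$
By Lemma 2, at most $(\zeta+D_t+2n)/\eta$ units of $O\setminus X$ lie inside $U_t$. Counting degrees in $U_t$, the number of units of $X\setminus O$ inside $U_t$ is at most twice this bound plus $2\zeta+2D_t$. Hence, for an absolute constant $C$,
$$W_t\le C\,(W_{t-1}-W_t+\zeta)/\eta.$$
Whenever $W_t\ge2C\zeta/\eta$, this implies $W_{t-1}\ge(1+\frac{\eta}{2C})W_t$. Since $W_0\le2^L$, we obtain $W_\rho\le2C\zeta/\eta$ for some $\rho=O(L/\eta)$ that depends only on $L$ and $\eta$.

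Let $\theta'$ equal $\theta$ at distance at most $\rho$ from $Z$, $\min\{\theta,\theta^\circ\}$ at distance $\rho+1$, and $\theta^\circ$ elsewhere. The endpoints of a unit are either all within distance $\rho+1$ or all at distance at least $\rho+1$. Thus $X\cap O\subseteq A(\theta')\subseteq X\cup O$. Moreover, $A(\theta')$ agrees with $X$ on every unit that has an endpoint outside $U_\rho$. By (2),
$$\|\deg_{A(\theta')}-d\|\le2\zeta+2W_\rho\le\eta Q$$
when $c_0$ is large enough. The claim follows from (10). □

To prove the upper bound in Theorem 2, compute the coloring for the power graph $G^{2\rho+4}$. Start from $\theta=0$ and process the colors one at a time.

Each cluster $Z$ of the current color applies Lemma 8. On $Z$, the target $\beta_v$ is the larger of the current degree and $\lceil(1+\epsilon/4)Qb(v)\rceil$. Elsewhere it is the current degree. The cluster collects its neighborhood of radius $\rho+3$ and finds $\theta'$ by exhaustive search. Degrees change only within distance $\rho+2$ of $Z$. These neighborhoods are disjoint for clusters of the same color, so the repairs do not interfere.

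Apart from raising the targets on its own clusters, each color changes the degree of $v$ by at most $3\eta Qb(v)$. Over all colors this amounts to at most $\epsilon Qb(v)/4$. Hence the targets stay below $2Qb(v)$, and the final cutoffs satisfy (1). Lemma 7 completes the solution. The number of rounds is $\rho\operatorname{polylog}n=\epsilon^{-1}\operatorname{polylog}n$. □

## B. PSEUDOCODE

**Algorithm 1** CUTOFFMR

1. Add the stubs, and split every edge and stub into $Q$ units.
2. Set $\theta\leftarrow0$, $\beta\leftarrow\lceil(1+\epsilon/4)Qb\rceil$ and $k\leftarrow2Qn^2$.
3. Repeat $J$ times:
   - Lower the cutoffs of nodes above their targets, and set $O\leftarrow A(\theta)$.
   - Estimate the loads for the quotas (9) (Lemma 4), and derive $\phi$, $g$ and $r$.
   - Compute new cutoffs $\theta$ for the quotas $r$ on $\mathcal E\setminus O$ (Lemma 5).
   - Move each $\beta_v$ to the integer in $[\beta_v,(1+\eta)\beta_v]$ closest to $\deg_{A(\theta)}(v)$.
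   - Set $k\leftarrow k/2$.
4. Round $A(\theta)$ (Lemma 7), and return $M$ and $b'$.
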